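# Stationary subspace analysis of locally stationary processes: global eigenstructure and optimal estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary subspace analysis (SSA) seeks as many jointly stationary linear combinations of a nonstationary vector series as possible. We study SSA for $p$-dimensional locally stationary linear processes with $q$ nonstationary sources and $s$-Hölder variation in time. No identifiability, eigenvalue gap or constant cross-covariance is assumed. For $q$ up to a constant fraction of $p$, we show that the nonstationarity left in a subspace estimated from $T$ observations has the minimax rate $q(p/T)^{4s/(4s+1)}$. This rate is attained in polynomial time by eigenvectors of a single self-consistent matrix, which discard at most $(2+\epsilon)q$ directions without knowledge of $q$. Improving the factor 2 is NP-hard. The factor can be removed when $q$ is bounded and known. It also disappears asymptotically for generic models in which most sources are stationary.

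## 1 Introduction

This work determines how accurately stationary subspace analysis (SSA) can be carried out, and at what computational cost, when little is assumed beyond smoothness in time. In SSA, a $p$-vector series $X_1,\dots,X_T$ is an unknown invertible mixture of $d$ stationary and $q=p-d$ nonstationary sources. One looks for a $p\times d$ matrix $B_1$ of full rank such that $B_1'X_t$ is stationary. The two groups of sources may be correlated, and their correlation may change over time. The matrix $B_1$ then solves a system of quadratic equations whose solutions can be numerous or singular.

Von Bünau et al. (2009), who introduced SSA, and Sundararajan and Pourahmadi (2018), who treated dependent data, minimize a nonconvex criterion by local search. Hara et al. (2012) and Flumian et al. (2024) use an eigenvalue problem instead; see Saarela et al. (2026) for a spatial version. This is justified when the cross-covariances of the two groups are constant, and it can fail otherwise (Example 3.1). Király et al. (2012) give an algebraic method for generic covariances.

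Sundararajan, Pipiras and Pourahmadi (2021), henceforth SPP, asked for a solution based on eigenstructure that allows varying cross-covariances. For independent observations with covariance $A^2(t/T)$, they solved the problem at each fixed time $u$ through the inertia of $A^2(u)-\int_0^1A^2(v)dv$. Their global tests assume that the local solutions agree across $u$, their subspace estimator has no error bound, and $p$ is fixed. They list locally stationary processes as a future direction. The step from local to global is a real obstacle: Section 5.2 exhibits a model whose local dimensions are all at least $p-1$ while $d=1$.

We treat the global problem for locally stationary linear processes, with all lags included and $p$ allowed to be proportional to $T$. There are four contributions. First, we give a global eigenstructure description through one self-consistent matrix equation. Second, we show that a debiased sample version of this equation can be solved in polynomial time. Its eigenvectors span a subspace of codimension at most $(2+\epsilon)q$ with residual nonstationarity of order $q(p/T)^{4s/(4s+1)}$. This is the main result, Theorem 4.1. The exponent is that of nonparametric testing (Ingster, 1993), and it exceeds the usual estimation exponent $2s/(2s+1)$. Third, we recover the exact dimension in two situations: for bounded $q$, and for generic models with $d>p/2$. Fourth, we show that no estimator improves the rate, and that improving the factor 2 is NP-hard. To our knowledge, no earlier polynomial-time SSA method has a guarantee that holds for arbitrary cross-covariances.

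Our equation is a form of operator scaling (Gurvits, 2004; Garg et al., 2020), and is related to the matrix Dyson equation used by Hoffmann et al. (2023). The closest algebraic work is Franks et al. (2023), whose covering argument we make quantitative in Lemma 3.1. These papers compute the noncommutative rank of exactly known matrices, which for the matrices below lies between $q$ and $2q$. They do not address sampling error. The link between graphs and isotropic subspaces used in Section 5.2 is due to Bei et al. (2021), for alternating matrices.

Section 2 introduces the model and Section 3 describes its eigenstructure. Section 4 concerns estimation and Section 5 optimality. Section 6 concludes, and the longer proofs are in Appendix A.

## 2 Model of interest and its stationary subspace

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$. A *weight* is a symmetric matrix $W$ with $0\preceq W\preceq I$. Fix $s\in(1/4,1]$ and $L\ge2$. Unless stated otherwise, constants $C$ depend only on $s$ and $L$ and may change between lines.

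The model is the locally stationary process (Dahlhaus, 1997)
$$X_t=\sum_{i\ge0}A_i(t/T)\,Y_{t-i},\qquad t=1,\dots,T,\tag{2.1}$$
with $p\times p$ matrices $A_i(u)$, under the following assumptions.

- **(Y)** The entries $Y_{t,a}$ of the vectors $Y_t$, $t\in\mathbb Z$, are independent, have mean 0 and variance 1, and satisfy $\mathbb E\exp(Y_{t,a}^2/L^2)\le2$.
- **(A)** For $u,v\in[0,1]$, we have $\|A_i(u)\|\le Le^{-i/L}$ and $\|A_i(u)-A_i(v)\|\le Le^{-i/L}|u-v|^s$.

The varying covariance (VC) model of SPP is the case $A_i=0$ for $i\ge1$.

The local autocovariances are $\Gamma_h(u)=\sum_{i\ge0}A_{i+h}(u)A_i(u)'$ for $h\ge0$, and $\Gamma_{-h}=\Gamma_h'$. Set
$$M_h(u)=\Gamma_h(u)-\int_0^1\Gamma_h(v)\,dv .$$
By (A), $\|M_h(u)\|\le Ce^{-|h|/L}$. We abbreviate $z=(h,u)$ and $M(z)=M_h(u)$, and write $\int dz$ for $\sum_{h\in\mathbb Z}\int_0^1du$.

**Definition 2.1.** The *residual nonstationarity* of a subspace $\mathcal V\subset\mathbb R^p$ is
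$$R(\mathcal V)=\int\|P_{\mathcal V}M(z)P_{\mathcal V}\|_F^2\,dz .$$
The subspace is *isotropic* if $R(\mathcal V)=0$. An isotropic subspace of the largest possible dimension $d$ is a *stationary subspace*, and $q=p-d$ is the *number of nonstationary sources*.

For the VC model, this agrees with Definition 2.1 of SPP. As they observed, stationary subspaces need not be unique. We therefore judge an estimator by its residual nonstationarity and its codimension.

For symmetric matrices $V,W$, define
$$S(W)=\int M(z)WM(z)'dz,\qquad Q(V,W)=\operatorname{tr}\{VS(W)\}.$$
The form $Q$ is symmetric because $M_{-h}=M_h'$. For weights, $Q(V,W)=\int\|V^{1/2}M(z)W^{1/2}\|_F^2dz\ge0$, so $Q$ is increasing in each argument on weights. Note also that $R(\mathcal V)=Q(P_{\mathcal V},P_{\mathcal V})$.

## 3 Global eigenstructure

### 3.1 A self-consistent equation

Fix $\lambda>0$ and let $w(x)=\lambda/\max(x,\lambda)$. For a symmetric matrix $K$, let $\mathcal B(K)$ be the span of its eigenvectors with eigenvalues at most $\lambda$. The weight $w(K)$ is the identity on $\mathcal B(K)$ and damps the other directions. Our description rests on the equation
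$$K=\int M(z)\,w(K)\,M(z)'\,dz=S(w(K)).\tag{3.1}$$
A solution exists by Brouwer's theorem, applied to $W\mapsto w(S(W))$ on the set of weights.

The following lemma does not require (3.1), and will also be applied to sample quantities.

**Lemma 3.1.** *Let $K$ be symmetric, $W=w(K)$ and $E=I-P_{\mathcal B(K)}$. For a subspace $\mathcal V$, set $G_{\mathcal V}=W^{1/2}\Pi W^{1/2}$, where $\Pi$ is the orthogonal projection onto $W^{1/2}\mathcal V^\perp$. Then $0\preceq W-G_{\mathcal V}\preceq P_{\mathcal V}$, and*
$$\operatorname{tr}(KWE)=\lambda\operatorname{codim}\mathcal B(K),\qquad \operatorname{tr}(KG_{\mathcal V})\le\lambda\operatorname{codim}\mathcal V,\tag{3.2}$$
$$R(\mathcal B(K))+Q(W,WE)\le Q(W,W)\le R(\mathcal V)+2Q(W,G_{\mathcal V}).\tag{3.3}$$

*Proof:* The matrix $I-\Pi$ projects onto $W^{-1/2}\mathcal V$. Hence $W-G_{\mathcal V}=W^{1/2}(I-\Pi)W^{1/2}$ is a weight with range $\mathcal V$, which gives the first claim.

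The matrix $W^{1/2}KW^{1/2}=KW$ has the eigenvalues of $K$ truncated from above at $\lambda$. This gives (3.2).

Write $P=I-E$ and $G=G_{\mathcal V}$. Since $W=P+WE\succeq P$, we have $Q(W,W)\ge Q(P,P)+Q(W,WE)$. Finally,
$$Q(W,W)=Q(W-G,W-G)+2Q(W,G)-Q(G,G)\le R(\mathcal V)+2Q(W,G).\qquad\square$$

**Theorem 3.1.** *Every solution $K$ of (3.1) satisfies*
$$R(\mathcal B(K))+\lambda\operatorname{codim}\mathcal B(K)\le\min_{\mathcal V}\{R(\mathcal V)+2\lambda\operatorname{codim}\mathcal V\}.$$
*In particular, $R(\mathcal B(K))\le2q\lambda$ and $K$ has at most $2q$ eigenvalues above $\lambda$. For all small enough $\lambda$, it has at least $q$ such eigenvalues.*

*Proof:* By (3.1), $Q(W,G)=\operatorname{tr}(KG)$ for every symmetric $G$. Insert (3.2) into (3.3), and then take $\mathcal V$ to be a stationary subspace. For the last claim, note that by compactness $R$ is bounded away from zero on subspaces of codimension less than $q$. $\square$

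**Example 3.1.** Let $p\ge4$, and let $\phi_2,\dots,\phi_p$ be smooth orthonormal functions on $[0,1]$ with mean zero. For small $\gamma>0$, consider the VC model with covariance $I+M_0(u)$, where
$$M_0(u)=\frac\gamma2\phi_2(u)e_2e_2'+\gamma\sum_{i=3}^p\phi_i(u)(e_1e_i'+e_ie_1').$$
Its stationary subspace is spanned by the coordinate vectors $e_3,\dots,e_p$.

The earlier eigenvalue methods rank directions by $S(I)=\gamma^2\operatorname{diag}(p-2,\tfrac14,1,\dots,1)$. They thus declare the nonstationary direction $e_2$ to be the most stationary one, even with unlimited data. In contrast, for $\lambda<\gamma^2/4$, equation (3.1) is solved by
$$K=\operatorname{diag}\Big((p-2)\gamma^2,\ \frac{\gamma\sqrt\lambda}{2},\ \frac{\lambda}{p-2},\dots,\frac{\lambda}{p-2}\Big),$$
and $\mathcal B(K)$ is the stationary subspace.

### 3.2 The stationary core

Let $M\mathcal V$ be the span of all vectors $M(z)v$ with $v\in\mathcal V$, and set $\delta(\mathcal V)=\dim\mathcal V-\dim M\mathcal V$. We have $M(\mathcal V_1+\mathcal V_2)=M\mathcal V_1+M\mathcal V_2$ and $M(\mathcal V_1\cap\mathcal V_2)\subset M\mathcal V_1\cap M\mathcal V_2$, so
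$$\delta(\mathcal V_1+\mathcal V_2)+\delta(\mathcal V_1\cap\mathcal V_2)\ge\delta(\mathcal V_1)+\delta(\mathcal V_2).$$
The maximizers of $\delta$ are therefore closed under intersection. We call the smallest maximizer $\mathcal C$ the *stationary core*. It is the smallest shrunk subspace in the terminology of Franks et al. (2023). Part (i) below parallels the persistency theorem of Nemhauser and Trotter (1975) for graphs.

**Proposition 3.1.** *Let $\mathcal B$ be a stationary subspace. Let $B_1$ and $B_2$ be orthonormal bases of $\mathcal B$ and $\mathcal B^\perp$, and set $F(z)=B_2'M(z)B_1$.*

*(i) We have $\mathcal C\subset\mathcal B$.*

*(ii) We have $\mathcal C=\mathcal B$ if $F\equiv0$. The same holds if $d>q$ and there are $z_1,z_2$ such that $aF(z_1)+bF(z_2)$ has rank $q$ for all complex $(a,b)\ne(0,0)$.*

When $d>q$, the rank-deficient $q\times d$ matrices have codimension at least 2. The last condition thus holds for almost every pair $F(z_1),F(z_2)$.

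*Proof:* (i) Let $\mathcal H=M\mathcal C$. The family $M(z)$ is closed under transposition, so $M\mathcal H^\perp\subset\mathcal C^\perp$. Hence $\delta(\mathcal H^\perp)\ge\delta(\mathcal C)$, and minimality gives $\mathcal C\subset\mathcal H^\perp$. It follows that $\mathcal B^*=\mathcal C+(\mathcal B\cap\mathcal H^\perp)$ is isotropic. Using $M(\mathcal B\cap\mathcal C)\subset\mathcal H\cap\mathcal B^\perp$, we get
$$\dim\mathcal B^*=\dim\mathcal C+\{d-\dim\mathcal H+\dim(\mathcal H\cap\mathcal B^\perp)\}-\dim(\mathcal B\cap\mathcal C)\ge d+\delta(\mathcal C)-\delta(\mathcal B\cap\mathcal C).$$
Since $\dim\mathcal B^*\le d$, the subspace $\mathcal B\cap\mathcal C$ maximizes $\delta$ and so equals $\mathcal C$.

(ii) By (i), it suffices to show that $\delta(\mathcal V)<\delta(\mathcal B)$ for every proper subspace $\mathcal V$ of $\mathcal B$. This is clear if $F\equiv0$. In the other case, $\delta(\mathcal B)=d-q$. Let $\mathcal Z$ be the orthogonal complement of $M\mathcal V$ in $\mathcal B^\perp$, so that $\delta(\mathcal V)=\dim\mathcal V-q+\dim\mathcal Z$. We must show that $d-\dim\mathcal V>\dim\mathcal Z$, and we may assume $\mathcal Z\neq0$.

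The matrices $F(z_1)'$ and $F(z_2)'$ map $\mathcal Z$ into the orthogonal complement of $\mathcal V$ in $\mathcal B$. If that complement had dimension at most $\dim\mathcal Z$, some nontrivial complex combination of the two maps would have a kernel. This contradicts the rank condition. $\square$

## 4 Estimation of the stationary subspace

### 4.1 The estimator and its computation

Fix $\alpha\in(0,1/2)$ and set
$$\nu=p+\log(1/\alpha),\qquad\tau=T/\nu,\qquad\rho=\tau^{-4s/(4s+1)},$$
$$H=\lceil\log^2\tau\rceil,\qquad k_h=\lceil(1+|h|)^{-8}\tau^{2/(4s+1)}\rceil.$$

For each lag $0\le h\le H$, divide $(0,1]$ into $k_h$ equal epochs, and each epoch into four equal quarters. Average $X_{t+h}X_t'$ over those $t$ for which both $t/T$ and $(t+h)/T$ lie in the second quarter of epoch $j$. Subtract the mean of these $k_h$ averages, and call the result $Z^{(1)}_{h,j}$. Define $Z^{(2)}_{h,j}$ in the same way from the fourth quarters, and let $Z^{(a)}_{-h,j}=Z^{(a)\prime}_{h,j}$. We estimate $S$ and $Q$ by
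$$\widehat S(W)=\sum_{|h|\le H}\frac1{2k_h}\sum_{j=1}^{k_h}\Big(Z^{(1)}_{h,j}WZ^{(2)\prime}_{h,j}+Z^{(2)}_{h,j}WZ^{(1)\prime}_{h,j}\Big),\qquad\widehat Q(V,W)=\operatorname{tr}\{V\widehat S(W)\}.$$

As is usual for quadratic functionals (Bickel and Ritov, 1988), multiplying two nearly independent estimates removes the bias caused by squared noise. The form $\widehat Q$ is symmetric, but it can be negative on weights. The quantity
$$b=\sum_{|h|\le H}\frac1{k_h}\sum_j\|Z^{(1)}_{h,j}\|\,\|Z^{(2)}_{h,j}\|$$
bounds the norm of $\widehat S$ with respect to both $\|\cdot\|$ and $\|\cdot\|_F$.

Our estimator is $\widehat{\mathcal B}=\mathcal B(\widehat K)$, where $\widehat K$ is any symmetric matrix with
$$\|\widehat K-\widehat S(w(\widehat K))\|\le\rho.\tag{4.1}$$
To find such a matrix, start from $W_0=I$ and iterate
$$K_n=\widehat S(W_n),\qquad W_{n+1}=(1-\gamma)W_n+\gamma\,w(K_n),\qquad\gamma=\lambda/(2b).\tag{4.2}$$
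This is a conditional gradient iteration, and each step needs one eigendecomposition.

**Proposition 4.1.** *For any data, $K_n$ satisfies (4.1) for some $n\le8pb^4/(\lambda\rho)^2$.*

*Proof:* If $b\le\lambda$, then $w(K_0)=I$ and $K_0$ satisfies (4.1). Otherwise $\gamma<1/2$, and all $W_n$ are positive definite weights. On such weights, consider
$$\Phi(W)=\tfrac12\widehat Q(W,W)-\lambda\log\det W,\qquad f_n(W)=\operatorname{tr}(K_nW)-\lambda\log\det W .$$
The function $f_n$ is $\lambda$-strongly convex in the Frobenius norm. Its gradient at $w(K_n)$ is $-(\lambda I-K_n)_+$, which is negative semidefinite and supported where $w(K_n)$ is the identity. Thus $w(K_n)$ minimizes $f_n$ over weights.

With $\Delta=w(K_n)-W_n$, it follows that $f_n(W_n)-f_n(w(K_n))\ge\lambda\|\Delta\|_F^2/2$. By convexity of $f_n$,
$$\Phi(W_{n+1})-\Phi(W_n)=f_n(W_{n+1})-f_n(W_n)+\frac{\gamma^2}2\widehat Q(\Delta,\Delta)\le-\frac{\lambda^2}{8b}\|\Delta\|_F^2 .$$
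If $K_n$ violates (4.1), then $\|\Delta\|_F>\rho/b$. Since $\Phi(I)\le bp/2$ and $\Phi\ge-bp/2$, the bound follows. $\square$

### 4.2 An oracle inequality

The key probabilistic result is the following uniform bound, proved in Appendix A.1. Its error is partly relative to $Q(W,G)$. This keeps strong nonstationary sources from contaminating the estimate.

**Proposition 4.2.** *Suppose that (Y) and (A) hold and $T\ge C\nu$. There is an event $\Omega$ of probability at least $1-\alpha$ on which $b\le C$ and, for all weights $W,G$ and all $\eta\in(0,1]$,*
$$|\widehat Q(W,G)-Q(W,G)|\le\eta\,Q(W,G)+\frac{C\rho}{\eta}\{\operatorname{rk}(I-W)+\operatorname{rk}G\}.\tag{4.3}$$

**Theorem 4.1.** *Suppose that (Y) and (A) hold. There is $C_1=C_1(s,L)$ such that the following holds on $\Omega$ whenever $T\ge C_1\nu$. For every $\epsilon\in(0,1)$, every $\lambda\ge C_1\rho/\epsilon^2$ and every $\widehat K$ satisfying (4.1),*
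$$R(\widehat{\mathcal B})+(1-\epsilon)\lambda\operatorname{codim}\widehat{\mathcal B}\le\min_{\mathcal V}\{R(\mathcal V)+(2+\epsilon)\lambda\operatorname{codim}\mathcal V\}.\tag{4.4}$$
*In particular, with $\lambda=C_1\rho/\epsilon^2$,*
$$\operatorname{codim}\widehat{\mathcal B}\le\frac{2+\epsilon}{1-\epsilon}\,q,\qquad R(\widehat{\mathcal B})\le\frac{3C_1}{\epsilon^2}\,q\Big(\frac{p+\log(1/\alpha)}{T}\Big)^{4s/(4s+1)},\tag{4.5}$$
*and (4.2) finds $\widehat K$ in at most $Cp\rho^{-4}$ steps.*

*Proof:* Let $W=w(\widehat K)$ and $m=\operatorname{codim}\widehat{\mathcal B}=\operatorname{rk}(I-W)$. By (4.1), $|\operatorname{tr}(\widehat KG)-\widehat Q(W,G)|\le\rho\operatorname{rk}G$ for every weight $G$. Together with (4.3), this gives
$$|\operatorname{tr}(\widehat KG)-Q(W,G)|\le\eta\,Q(W,G)+\eta\lambda(m+\operatorname{rk}G)\qquad\text{if }\lambda\ge C\rho/\eta^2.\tag{4.6}$$

Take $\eta=\epsilon/8$. Apply (4.6) to the weights $WE$ and $G_{\mathcal V}$ of Lemma 3.1, whose ranks are $m$ and $v=\operatorname{codim}\mathcal V$. By (3.2),
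$$Q(W,WE)\ge\frac{1-2\eta}{1+\eta}\lambda m\ge(1-3\eta)\lambda m,$$
$$Q(W,G_{\mathcal V})\le\frac{(1+\eta)\lambda v+\eta\lambda m}{1-\eta}\le(1+4\eta)\lambda v+2\eta\lambda m .$$
Inserting these bounds into (3.3) yields $R(\widehat{\mathcal B})+(1-7\eta)\lambda m\le R(\mathcal V)+(2+8\eta)\lambda v$, which implies (4.4). A stationary $\mathcal V$ gives (4.5). The number of steps follows from Proposition 4.1. $\square$

**Remark 4.1.** The procedure does not use $q$. By (4.5), $\frac{1-\epsilon}{2+\epsilon}\operatorname{codim}\widehat{\mathcal B}$ is a finite-sample lower confidence bound for $q$, valid whether or not the local solutions agree. Since $R(\mathcal V)$ enters (4.4) with constant 1, the result is also informative when no subspace is exactly stationary.

### 4.3 Recovering the exact dimension

The factor 2 can be removed in two ways. The first uses $\widehat{\mathcal B}$ to reduce the problem to a search whose dimension does not depend on $p$.

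**Theorem 4.2.** *Suppose that (Y) and (A) hold, $T\ge C\nu$, and $q\ge1$ is known. There is an estimator $\widetilde{\mathcal B}$ of dimension exactly $d$ such that, on $\Omega$, $R(\widetilde{\mathcal B})\le Cq\rho$ and its computation takes $(qT/p)^{Cq^2}\operatorname{poly}(p,T)$ arithmetic operations and eigendecompositions.*

The construction and proof are in Appendix A.2. The second way only changes the eigenvalue threshold. Let $\widehat{\mathcal B}^+$ be the span of the eigenvectors of $\widehat K$ with eigenvalues at most $\lambda^{3/4}$. We measure the distance between subspaces by the norm of the difference of their projections.

**Theorem 4.3.** *Fix a model satisfying (Y) and (A). Let $T\to\infty$ with $\alpha=1/T$, $\lambda\to0$ and $\lambda/\rho\to\infty$. Then the distance from $\widehat{\mathcal B}^+$ to the set of isotropic subspaces containing $\mathcal C$ tends to zero in probability. In particular, under either condition of Proposition 3.1(ii),*
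$$\mathbb P(\dim\widehat{\mathcal B}^+=d)\to1\qquad\text{and}\qquad\|P_{\widehat{\mathcal B}^+}-P_{\mathcal B}\|\to_p0 .$$

The proof is in Appendix A.3. One estimator thus covers both the classical case of constant cross-covariances and generic varying cross-covariances with $d>p/2$.

## 5 Optimality

Both lower bounds already hold within the VC model.

### 5.1 The rate

**Theorem 5.1.** *For every $\kappa\ge1$, there are $c,C_0>0$ depending only on $s$ and $\kappa$ with the following property. Let $q\ge1$, $p\ge C_0q$ and $T\ge C_0p$. For any estimator $\widetilde{\mathcal B}$, there is a Gaussian VC model satisfying (A), with $q$ nonstationary sources, under which*
$$\mathbb P\Big(\operatorname{codim}\widetilde{\mathcal B}>\kappa q\ \text{ or }\ R(\widetilde{\mathcal B})\ge c\,q\,(p/T)^{4s/(4s+1)}\Big)\ge\frac12 .$$

The proof is in Appendix A.4. For fixed $\alpha$ and $\epsilon$, the bound matches Theorems 4.1 and 4.2 in $p$, $q$ and $T$, without logarithmic factors.

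### 5.2 The factor 2

A vertex cover of a graph is a set of vertices that meets every edge. Approximating its minimum size within any factor below 2 was shown to be hard under the unique games conjecture by Khot and Regev (2008). Unconditional NP-hardness is proved in the recent preprint OpenAI (2026). Given that result, the hypothesis of the next theorem fails for $\kappa<2$ unless $\mathrm{NP}\subset\mathrm{BPP}$.

**Theorem 5.2.** *Fix $\kappa\ge1$ and $\beta,c>0$. Suppose that a randomized polynomial-time algorithm, given $q$ and $T\ge\beta p^\beta$ observations from any VC model satisfying (Y) and (A), returns with probability at least $2/3$ a subspace $\mathcal V$ with*
$$\operatorname{codim}\mathcal V\le\kappa q\qquad\text{and}\qquad R(\mathcal V)\le\beta p^\beta T^{-c}.$$
*Then minimum vertex cover has a randomized polynomial-time $\kappa$-approximation.*

*Proof:* Take a graph with $p$ vertices and $N\ge1$ edges. Divide $[0,1]$ into $N$ equal intervals, one for each edge. On each interval, let $\phi$ be the piecewise linear function with slopes $\pm1$ that rises from 0 to $1/(4N)$, falls to $-1/(4N)$ and returns to 0.

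On the interval of the edge $\{i,j\}$, let $A_0(u)$ be the identity matrix with row $j$ replaced by $\{2\phi e_i'+(1-\phi^2)e_j'\}/(1+\phi^2)$. Then (A) holds, and on this interval
$$M_0(u)=\frac{2\phi(u)}{1+\phi(u)^2}(e_ie_j'+e_je_i').$$
With independent random signs as innovations, the data are rational and can be sampled exactly.

The coordinates outside a vertex cover span an isotropic subspace, so $q$ is at most the minimum size of a cover. Conversely, let $P=P_{\mathcal V}$. We have $\|P(e_ie_j'+e_je_i')P\|_F^2\ge2P_{ii}P_{jj}$, and $\phi^2$ integrates to $1/(48N^3)$ over each interval. Hence
$$R(\mathcal V)\ge\frac1{24N^3}\sum_{\text{edges }\{i,j\}}P_{ii}P_{jj}.$$

If $R(\mathcal V)<\{24N^3(p+1)^2\}^{-1}$, the set $J=\{i:P_{ii}\ge1/(p+1)\}$ contains no edge. Moreover, $\dim\mathcal V=\operatorname{tr}P<|J|+1$. The complement of $J$ is therefore a cover of size at most $\operatorname{codim}\mathcal V$.

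A sample size polynomial in $p$ makes $R(\mathcal V)$ this small. Run the algorithm for each possible value of $q$, and keep the smallest cover found. $\square$

In this model, $M_0(u)$ is either zero or has exactly one positive and one negative eigenvalue. The local dimension of SPP is thus at least $p-1$ at every $u$. The proof shows that $d$ is the independence number of the graph, which is 1 for the complete graph.

## 6 Concluding remarks

The global SSA problem admits an eigenstructure solution, provided that the directions are reweighted self-consistently. This solution has the minimax rate for locally stationary linear processes, and its loss in dimension is the smallest that polynomial time allows in the worst case.

Several questions remain. The tuning parameters depend on $s$ and $L$, and we have neither made the constants explicit nor studied the estimator numerically. The ranges $s\le1/4$ and $s>1$ are not treated sharply. The bound (4.5) on the codimension is empty when $q\ge p/2$, and the minimax rate for $q$ close to $p$ is not determined here. Finally, Lemma 3.1 uses only the symmetry and positivity of $Q$, which makes varying means a natural next case.

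## A Proofs

### A.1 Proof of Proposition 4.2

Let $Y$ stack all the innovations. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): under (Y), for a fixed matrix $D$ and $x>0$,
$$|Y'DY-\mathbb E\,Y'DY|\le C(\|D\|_F\sqrt x+\|D\|x)\tag{A.1}$$
with probability at least $1-2e^{-x}$. The case of infinitely many innovations follows by taking limits in $L^2$.

Write $r=\operatorname{rk}(I-W)+\operatorname{rk}G$, where we may assume $r\geq1$. Let $Q_h$ and $\widehat Q_h$ be the lag-$h$ terms of $Q(W,G)$ and $\widehat Q(W,G)$. Set
$$\nu_h=(1+|h|)\nu,\qquad\rho_h=e^{-|h|/L}k_h^{-2s}+(\sqrt{k_h}+\log\tau)\,\nu_h/T .$$
By the choice of $k_h$ and $H$,
$$\sum_{|h|\le H}\rho_h\le C\rho+CH^2\tau^{-1}\log\tau\le C\rho,\qquad\sum_{|h|>H}Q_h\le Cre^{-2H/L}\le Cr\rho .$$
It is therefore enough to show that, for each $|h|\le H$, with probability at least $1-e^{-3\nu_h}$ and simultaneously for all $W,G$,
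$$|\widehat Q_h-Q_h|\le C\big(\sqrt{Q_h\,r\rho_h}+r\rho_h\big).\tag{A.2}$$
Indeed, the failure probabilities sum to at most $\alpha$, and the right side of (A.2) is at most $\eta Q_h+Cr\rho_h/\eta$.

Fix $h$ and drop it from $k=k_h$ and $Z^{(a)}_j$. We write the products for $h\ge0$; those for $h<0$ are their transposes. Put $n=T/k$. Since $s>1/4$ and $\tau\ge C$, we have $n\ge8(1+H)\nu\ge8\nu_h$. Each average in $Z^{(a)}_j$ thus has at least $n/8$ terms. Each of the finitely many uniform bounds below fails with probability at most $e^{-c\nu_h}$, where $c$ can be made as large as needed by enlarging $C$.

**Step 1: truncation.** Let $\widetilde X_t$ retain the terms $i\le n/4$ of (2.1). By (A), the linear maps from $Y$ to the stacked vectors $X$ and $\widetilde X$ have norm at most $C$. The map to $X-\widetilde X$ has norm at most $Ce^{-n/(4L)}\le C/\tau$.

Define $\widetilde Z^{(a)}_j$ from $\widetilde X$, and write $\widetilde Z^{(a)}_j=\overline M^{(a)}_j+N^{(a)}_j$ with $\overline M^{(a)}_j=\mathbb E\widetilde Z^{(a)}_j$. Both parts sum to zero over $j$. The families with $a=1$ and $a=2$ use innovations from the first and second halves of the epochs, respectively, and so are independent. By (A), for $u$ in epoch $j$,
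$$\|\overline M^{(a)}_j-M_h(u)\|\le C(e^{-|h|/L}k^{-s}+\tau^{-1})\le C\sqrt{\rho_h}.\tag{A.3}$$

Apply (A.1) to the bilinear forms of an average of $\widetilde X_{t+h}\widetilde X_t'$ over a $1/4$-net of the unit sphere. With probability at least $1-2e^{-x}$, the average differs from its mean by at most $C\{\sqrt{(p+x)/n}+(p+x)/n\}$ in operator norm. As $p\le\nu_h\le n$, this deviation has $L^{2\nu_h}$ norm at most $C\sqrt{\nu_h/n}$. Averages involving $X-\widetilde X$ obey the same bound with an extra factor $C/\tau$, and their means have norm at most $C/\tau$. The inequalities of Minkowski and Markov now give
$$\frac1k\sum_j\|N^{(a)}_j\|^2\le\frac{C\nu_h}{n}\le C,\qquad\frac1k\sum_j\|Z^{(a)}_j-\widetilde Z^{(a)}_j\|^2\le\frac C{\tau^2}.\tag{A.4}$$
Summing over $h$, and using $\sum_{|h|\le H}k_h\nu_h\le CT$, also shows that $b\le C$.

**Step 2: decomposition.** View the matrices indexed by $j$ as step functions of $u$. Define the semi-inner product $\langle F_1,F_2\rangle=\int_0^1\operatorname{tr}(WF_1GF_2')\,du$, with seminorm $|\cdot|$. Then $|F|^2\le r\int_0^1\|F\|^2du$, $Q_h=|M_h|^2$ and $\widehat Q_h=\langle Z^{(1)},Z^{(2)}\rangle$. By (A.4), up to an error of at most $Cr/\tau\le Cr\rho_h$, the quantity $\widehat Q_h$ equals
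$$\langle\overline M^{(1)},\overline M^{(2)}\rangle+\langle\overline M^{(1)},N^{(2)}\rangle+\langle\overline M^{(2)},N^{(1)}\rangle+\langle N^{(1)},N^{(2)}\rangle.\tag{A.5}$$
By (A.3), $|\overline M^{(a)}-M_h|\le C\sqrt{r\rho_h}$. The first term thus differs from $Q_h$ by at most the right side of (A.2).

Two facts are needed for the other terms. First, let $F_1,\dots,F_k$ be fixed matrices that sum to zero. Then $k^{-1}\sum_j\operatorname{tr}(F_jN_j^{(a)\prime})$ is a centered quadratic form in $\widetilde X$. Its matrix has at most one nonzero block in each block row and column, and each such block is $F_j$ times a scalar at most $8/T$. By (A.1), with probability at least $1-2e^{-x}$,
$$\Big|\frac1k\sum_j\operatorname{tr}(F_jN_j^{(a)\prime})\Big|\le C\Big(\frac x{Tk}\sum_j\|F_j\|_F^2\Big)^{1/2}+\frac{Cx}T\max_j\|F_j\|.\tag{A.6}$$

Second, let $\mathcal L_r$ be the set of symmetric matrices of rank at most $r$ and norm at most 1. Each is a product of a $p\times r$ and an $r\times p$ contraction. By a volume argument, every subset of $\mathcal L_r$ has a $\theta$-net in operator norm with at most $(C/\theta)^{2rp}$ points.

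**Step 3: the linear terms.** For each $r\le2p$, let $I-W$ and $G$ range over a $\tau^{-1}$-net of the weights in $\mathcal L_r$. Use (A.6) with $F_j=W\overline M^{(1)}_jG$ and $x=Cr\nu_h\log\tau$. Here $\|F_j\|\le C$, $k^{-1}\sum_j\|F_j\|_F^2\le|\overline M^{(1)}|^2$ and $x/T\le Cr\rho_h$. A union bound over the nets and over $r$ gives
$$|\langle\overline M^{(1)},N^{(2)}\rangle|\le C\big(|\overline M^{(1)}|\sqrt{r\rho_h}+r\rho_h\big)\tag{A.7}$$
at all net points.

Moving $W$ or $G$ to the net changes it by at most $2r/\tau$ in nuclear norm. By (A.4), this changes $\langle\overline M^{(1)},N^{(2)}\rangle$ and $|\overline M^{(1)}|^2$ by at most $Cr/\tau$. Hence (A.7) holds for all weights. Its right side is bounded by that of (A.2). The third term of (A.5) is handled in the same way.

**Step 4: the quadratic term.** Let $\Lambda(V,G)=k^{-1}\sum_j\operatorname{tr}(VN^{(1)}_jGN^{(2)\prime}_j)$. Condition on $N^{(1)}$, assuming that it satisfies (A.4). Let $G$ lie in a $1/8$-net of $\mathcal L_r$, and let $V$ lie in this net or equal $I$. For $F_j=VN^{(1)}_jG$, we have
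$$\frac1k\sum_j\|F_j\|_F^2\le\frac{Crk\nu_h}T,\qquad\max_j\|F_j\|\le C\sqrt k .$$
By independence, (A.6) applies. With $x=Cr\nu_h$, it gives $|\Lambda(V,G)|\le Cr\sqrt k\,\nu_h/T\le Cr\rho_h$ for all these $V,G$ and all $r\le2p$.

The difference between an element of $\mathcal L_r$ and a nearest net point has the form $(D_1+D_2)/8$ with $D_1,D_2\in\mathcal L_r$. By bilinearity, the supremum of $|\Lambda|$ over $(\mathcal L_r\cup\{I\})\times\mathcal L_r$ is at most twice its maximum over the net points. Finally, $\langle N^{(1)},N^{(2)}\rangle=\Lambda(I,G)-\Lambda(I-W,G)$. This proves (A.2). $\square$

### A.2 Proof of Theorem 4.2

Compute $\widehat{\mathcal B}$ with $\epsilon=1/4$. Let $P=P_{\widehat{\mathcal B}}$, $E=I-P$ and $m=\operatorname{rk}E$. We work on $\Omega$, where $m\le3q$ and $R(\widehat{\mathcal B})\le Cq\rho$.

**Construction.** Let $D$ range over a $\rho$-net of the weights supported on $\widehat{\mathcal B}^\perp$. Let $\mathcal W(D)$ be the sum of $\widehat{\mathcal B}^\perp$ and the span of the top $2q$ eigenvectors of the compression of $\widehat S(D)$ to $\widehat{\mathcal B}$. If $p\le5q$, take $\mathcal W(D)=\mathbb R^p$ instead.

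For each $D$, take a $\rho$-net of the $q$-dimensional subspaces of $\mathcal W(D)$. Their orthogonal complements are the *candidates*. Let $\widetilde{\mathcal B}$ minimize $\widehat Q(P_{\mathcal V},P_{\mathcal V})$ among the candidates $\mathcal V$. Both nets involve $O(q^2)$ parameters and can be built from grids, which gives the stated cost.

**Some candidate is good.** Let $\mathcal B$ be a stationary subspace. We find a subspace $\mathcal V_0$ of codimension $q$ such that $\mathcal V_0^\perp\subset\mathcal W(D)$ for some $D$ and $R(\mathcal V_0)\le Cq\rho$. If $p\le5q$, take $\mathcal V_0=\mathcal B$.

Otherwise, set $D^*=EP_{\mathcal B}E$, and let $D$ be a net point within $\rho$ of $D^*$. Then $|Q(V,D)-Q(V,D^*)|\le Cq\rho$ for all weights $V$. Choose $\mathcal R^*\subset\widehat{\mathcal B}\cap\mathcal B$ of dimension $p-m-q$. Since $P_{\mathcal R^*}MP_{\mathcal B}=0$ and $E=I-P$,
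$$Q(P_{\mathcal R^*},D^*)=\int\|P_{\mathcal R^*}MEP_{\mathcal B}\|_F^2\,dz=\int\|P_{\mathcal R^*}MPP_{\mathcal B}\|_F^2\,dz\le R(\widehat{\mathcal B}).$$

Let $\mathcal R\subset\widehat{\mathcal B}$ be spanned by the bottom $p-m-q$ eigenvectors of the compression of $\widehat S(D)$. By Ky Fan's principle, $\widehat Q(P_{\mathcal R},D)\le\widehat Q(P_{\mathcal R^*},D)$. Applying (4.3) with $\eta=1/2$ to both sides gives $Q(P_{\mathcal R},D^*)\le Cq\rho$.

The space $\mathcal R\cap\mathcal W(D)$ has dimension $q$. There is thus an orthogonal matrix $O$ that fixes $\mathcal R^\perp$ pointwise and maps $P_{\mathcal R}\mathcal B^\perp$ into $\mathcal R\cap\mathcal W(D)$. Set $\mathcal V_0=O\mathcal B$, so that $\mathcal V_0^\perp\subset\mathcal W(D)$.

Write $M=\widetilde M+P_{\mathcal R}ME+EMP_{\mathcal R}+PMP$. The matrix $\widetilde M$ is supported on $\mathcal R^\perp$, so $O'\widetilde MO=\widetilde M$. Using also $EO=E$ and $P_{\mathcal B}MP_{\mathcal B}=0$, we get
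$$\|P_{\mathcal B}O'MOP_{\mathcal B}\|_F\le2\|P_{\mathcal R}MEP_{\mathcal B}\|_F+2\|P_{\mathcal R}M'EP_{\mathcal B}\|_F+2\|PMP\|_F .$$
Squaring and integrating,
$$R(\mathcal V_0)\le24\,Q(P_{\mathcal R},D^*)+12R(\widehat{\mathcal B})\le Cq\rho .$$
Some candidate $\mathcal V_1$ satisfies $\|P_{\mathcal V_1}-P_{\mathcal V_0}\|_F\le\sqrt{2q}\,\rho$, and hence also $R(\mathcal V_1)\le Cq\rho$.

**The selected candidate is good.** Let $\mathcal V_2=\widetilde{\mathcal B}$ and $P_i=P_{\mathcal V_i}$ for $i=1,2$. Let $P_*$ be the projection onto $\mathcal V_1\cap\mathcal V_2$. We have
$$\widehat Q(P_i,P_i)-\widehat Q(P_*,P_*)=\widehat Q(P_i,P_i-P_*)+\widehat Q(P_*,P_i-P_*),$$
and the same identity holds for $Q$. The bound (4.3) applies to both terms on the right, with total rank at most $3q$. Their population values sum to at most $R(\mathcal V_i)$. The left side therefore differs from $R(\mathcal V_i)-Q(P_*,P_*)$ by at most $R(\mathcal V_i)/2+Cq\rho$. Since $\widehat Q(P_2,P_2)\le\widehat Q(P_1,P_1)$, we conclude that $R(\mathcal V_2)\le3R(\mathcal V_1)+Cq\rho$. $\square$

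### A.3 Proof of Theorem 4.3

With probability tending to one, (4.6) holds with $\eta=(C\rho/\lambda)^{1/2}\to0$. Consider any sequence of realizations for which it holds. It suffices to find a subsequence along which $\widehat{\mathcal B}^+$ converges to an isotropic subspace containing $\mathcal C$.

Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $\widehat K$, and let $w_a$ be the corresponding eigenvalues of $W=w(\widehat K)$. The space $\widehat{\mathcal B}^+$ is spanned by those $v_a$ with $w_a\ge\lambda^{1/4}$. Pass to a subsequence along which this index set is constant, $v_a\to\bar v_a$, and both $w_a$ and $w_a/\lambda$ converge in $[0,\infty]$. Define
$$\mathcal I=\{a:\lim w_a>0\},\qquad\mathcal J=\{a:\lim w_a/\lambda<\infty\},\qquad\mu_{ab}=\frac{w_aw_b}\lambda\int(v_a'M(z)v_b)^2dz .$$
The array $\mu_{ab}$ is symmetric. By (4.6) with $G=w_av_av_a'$, each row sum is at most $1+o(1)$, and it equals $1+o(1)$ if $a\notin\mathcal I$.

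It follows that $\bar v_a'M(z)\bar v_b=0$ for all $z$ whenever $w_aw_b/\lambda\to\infty$. In particular, the limit of $\widehat{\mathcal B}^+$ is isotropic. This limit contains $\mathcal U=\operatorname{span}\{\bar v_a:a\in\mathcal I\}$. Moreover, $M\mathcal U\subset\operatorname{span}\{\bar v_b:b\in\mathcal J\}$, so $\delta(\mathcal U)\ge|\mathcal I|-|\mathcal J|$.

If $a\notin\mathcal I$ and $b\in\mathcal J$, then $\mu_{ab}\to0$. Each column in $\mathcal J$ thus has mass $1+o(1)$ in the rows $\mathcal I$, and
$$Q(W,W)/\lambda=\sum_{a,b}\mu_{ab}\ge p-|\mathcal I|+|\mathcal J|-o(1)\ge p-\delta(\mathcal U)-o(1).$$

For an upper bound, let $\mathcal D=(M\mathcal C)^\perp$. By Lemma 3.1, $Q(W-G_{\mathcal C},W-G_{\mathcal D})\le Q(P_{\mathcal C},P_{\mathcal D})=0$. Hence, by (3.2) and (4.6),
$$Q(W,W)\le Q(W,G_{\mathcal C})+Q(W,G_{\mathcal D})\le\lambda\{\operatorname{codim}\mathcal C+\operatorname{codim}\mathcal D+o(1)\}=\lambda\{p-\delta(\mathcal C)+o(1)\}.$$
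Therefore $\delta(\mathcal U)\ge\delta(\mathcal C)$, and so $\mathcal C\subset\mathcal U$. This proves the first claim. If $\mathcal C=\mathcal B$, then $\mathcal B$ is the only isotropic subspace containing $\mathcal C$, which gives the second. $\square$

### A.4 Proof of Theorem 5.1

We first choose a small constant $c_0>0$, and then $C_0$ large. Split $\mathbb R^p=\mathbb R^{p_1}\oplus\mathbb R^{p_2}$ with $p_1=\lceil p/2\rceil$. Set
$$k=\lceil(T/p)^{2/(4s+1)}\rceil,\qquad\theta=c_0k^{-s},\qquad\psi(u)=\sin(2\pi ku).$$
Let $U$ (of size $p_1\times q$) and $V_1,\dots,V_k$ (of size $p_2\times q$) be independent, uniformly distributed matrices with orthonormal columns. On the $j$th of $k$ equal epochs, define
$$A_0(u)=\begin{pmatrix}I&F(u)\\0&I\end{pmatrix},\qquad F(u)=\theta\psi(u)UV_j'.$$
Assumption (A) holds for small $c_0$. The subspace $\{(x,y):U'x=0\}$ is isotropic. Since $M_0(u)$ has rank $2q$ when $\psi(u)\ne0$, there are exactly $q$ nonstationary sources. We show that the event in the theorem has probability at least $0.7$ on average over $U$ and the $V_j$.

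**A Gaussian comparison.** For a standard Gaussian $p_i\times q$ matrix $\Xi$, we have $\sqrt{p_i}-\sqrt q\le\mathbb Es_{\min}(\Xi)$ and $\mathbb E\|\Xi\|\le\sqrt{p_i}+\sqrt q$ (Davidson and Szarek, 2001). In the polar decomposition $\Xi=V(\Xi'\Xi)^{1/2}$, the factors are independent and $V$ is uniform. By invariance, $\mathbb E(\Xi'\Xi)^{1/2}=aI$, and $a\ge\mathbb Es_{\min}(\Xi)\ge\sqrt p/2$. Thus $V=\mathbb E(\Xi\mid V)/a$, and Jensen's inequality gives
$$\mathbb Ef(V)\le\mathbb Ef(2\Xi/\sqrt p)\qquad\text{for convex }f.\tag{A.8}$$
The same holds jointly for independent copies.

**Reduction to learning $U$.** Suppose that $\operatorname{codim}\widetilde{\mathcal B}\le\kappa q$. Let $E_i$ be the projection in $\mathbb R^{p_i}$ onto the orthogonal complement of $\widetilde{\mathcal B}\cap\mathbb R^{p_i}$, so that $\operatorname{rk}E_i\le\kappa q$. If the codimension is larger, set $E_1=0$.

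The off-diagonal block of $M_0(u)$ is $F(u)$. With $\overline V=k^{-1}\sum_jV_jV_j'$, we obtain
$$R(\widetilde{\mathcal B})\ge\frac{\theta^2}k\sum_j\|(I-E_1)UV_j'(I-E_2)\|_F^2\ge\theta^2\big(q-\|E_1U\|_F^2-\kappa q\|\overline V\|\big).$$
By (A.8), $\mathbb E\|\overline V\|^{1/2}\le2(k^{-1/2}+\sqrt{q/p})$. Hence $\kappa\|\overline V\|\le1/4$ with probability at least $0.9$. Since $\theta^2\ge c(p/T)^{4s/(4s+1)}$, it remains to show that the event $\mathcal A=\{\|E_1U\|_F^2\ge q/2\}$ has probability at most $0.2$.

**Change of measure.** Write $X_t=(\xi_t',\zeta_t')'$ according to the splitting. The $\zeta_t$ are standard Gaussian and independent of the parameters. Let $\Psi_j$ have the rows $\psi(t/T)\zeta_t'$ for $t/T$ in epoch $j$.

Since $T/k\ge p$, the Gaussian concentration of the operator norm gives $\max_j\|\Psi_j\|^2\le CT/k$ with probability at least $1-ke^{-T/k}$. This is at least $0.9$ because $s>1/4$. Condition on values of the $\zeta_t$ that satisfy this bound. In epoch $j$, the rows $\xi_t'$ then form the matrix $\theta\Psi_jV_jU'$ plus standard Gaussian noise.

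Let $\mathbb P_0$ be the law under which the $\xi_t$ are pure noise, independent of $U$. Under $\mathbb P_0$, the projection $E_1$ is independent of $U$. By (A.8),
$$\mathbb E_0\exp(p\|E_1U\|_F^2/16)\le2^{\kappa q^2/2},\qquad\text{so}\qquad\mathbb P_0(\mathcal A)\le2^{\kappa q^2/2}e^{-pq/32}\le e^{-pq/40}.$$

Let $\ell$ be the density with respect to $\mathbb P_0$ of the true conditional law of $(U,\xi_1,\dots,\xi_T)$. Let $\widetilde V_j$ be independent copies of $V_j$, and set $\Delta_j=4\theta^2\Psi_j'\Psi_j/p$. By the choice of $k$, we have $\|\Delta_j\|\le Cc_0^2k^{-1/2}$. Applying (A.8) to $V_j$ and then to $\widetilde V_j$ gives
$$\mathbb E_0\ell^2=\prod_j\mathbb E\exp\{\theta^2\operatorname{tr}(V_j'\Psi_j'\Psi_j\widetilde V_j)\}\le\prod_j\det(I-\Delta_j^2)^{-q/2}\le e^{Cc_0^4pq}\le e^{pq/80}.$$
By the Cauchy–Schwarz inequality, the conditional probability of $\mathcal A$ is at most $e^{-pq/160}\le0.1$. Thus $\mathbb P(\mathcal A)\le0.2$. $\square$
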